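# Polynomial Time Can Change the Rate of Agnostic Learning, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

*For families of classifiers with finite VC dimension, statistical theory guarantees an excess error between $n^{-1/2}$ and roughly $1/n$ after $n$ examples. In noise-free problems, boosting shows that any polynomial-time learner can be upgraded to one with the optimal exponent. We show that this fails in distribution-free agnostic learning, assuming one-way functions secure against polynomial-size circuits. For every integer $m\ge3$, we construct a family of VC dimension one whose best polynomial-time rate is $n^{-1/m}$, up to logarithms and factors polynomial in the length of an example. The lower bound covers improper learners and all sample sizes polynomial in that length. It holds on distributions where empirical risk minimization has excess error $O(\log n/n)$. The matching algorithm rests on a list decoder for certain hypersurfaces that works on arbitrary sets of points.*

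## 1 Introduction

Valiant (1984) asks a learning algorithm to use polynomially many examples and polynomial time. Statistical theory is more precise about the first resource: it gives an exponent $\alpha\in[1/2,1]$ such that the excess error decays like $n^{-\alpha}$. Bottou and Bousquet (2011) combine the two viewpoints by minimizing the excess error under a budget of examples and a budget of time. In their analysis, $\alpha$ is a statistical property of the problem, and the algorithm determines how much time it takes to realize this rate.

Does this separation hold in general? Suppose that a family of classifiers can be learned in polynomial time for every distribution. Can it then be learned in polynomial time with its statistical exponent? The answer is positive in two important cases:

- *The labels are noise-free.* Boosting converts any polynomial-time learner into one that reaches error $\varepsilon$ with $1/\varepsilon$ examples, up to logarithms and a polynomial in the problem size (Schapire, 1990; Freund, 1995).
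- *The learner returns members of the family.* It can then be used to approximately minimize the empirical risk, and the statistical bounds apply (Section 2.2).

The remaining case is agnostic learning with arbitrary output classifiers (Kearns et al., 1994). Agnostic boosting does not settle it, because its weak learner must already detect advantages of order $\varepsilon$ (Kalai et al., 2008; Feldman, 2010).

We show that the answer is negative if one-way functions exist. Polynomial time can replace the exponent $1/2$, or even the fast exponent $1$, by exactly $1/m$, for any integer $m\ge3$. Efficient agnostic learnability therefore implies no universal rate.

Gaps between statistical and computational sample complexity were first established by Decatur et al. (1999). We borrow their idea of combining pseudorandom labels with an encoding of the secret key. When the input distribution is fixed, their gaps can grow with $1/\varepsilon$. In the distribution-free setting, the gaps known to us for general algorithms are factors that depend on the problem size and leave the exponent of $\varepsilon$ unchanged (Decatur et al., 1999; Servedio, 2000; Shalev-Shwartz et al., 2012; Daniely et al., 2013; Blanc et al., 2025). For statistical query and low-degree algorithms, Diakonikolas et al. (2023) give a gap between $1/\varepsilon$ and $1/\varepsilon^2$ for noisy margin halfspaces. Our family rules out $p(d)\,\varepsilon^{-b}$ examples for *every* polynomial $p$ in the problem size $d$ and every $b<m$.

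The difficulty comes from the distribution-free requirement. A hard function can be placed on a small region so that it only matters at high accuracy. But the learner must also succeed when the distribution concentrates on that region. We therefore use a secret region: a hypersurface whose coefficients are the key of the hard function. A distribution that favors many points of the hypersurface gives the key away, while the uniform distribution reveals nothing.

Section 2 defines the problem and states the result. Section 3 constructs the family, proves the two bounds, and draws the consequences for the tradeoff between examples and time.

## 2 Learning with Two Budgets

### 2.1 Setup

For each size $d$, inputs belong to a finite set $\mathcal X_d$ of strings whose length is polynomial in $d$. Labels belong to $\{-1,+1\}$. A classifier is a set $A\subset\mathcal X_d$ that predicts $+1$ on $A$ and $-1$ elsewhere. Let $\ell_A(x,y)$ be its zero-one loss, $E(A)$ its expected risk under a distribution $P(x,y)$, and $E_n(A)$ its empirical risk on $n$ independent examples. We often work with the *gain*

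$$G(A)=E(\emptyset)-E(A)=\mathbb E\,[\,y\,\mathbf 1_A(x)\,]$$

and with its empirical counterpart $G_n(A)$.

Let $A^*$ minimize the expected risk in a family $\mathcal F_d$. A learner returns a classifier $\hat A$, which need not belong to $\mathcal F_d$. Its *excess error* is

$$\mathcal E=\mathbb E\,[E(\hat A)]-E(A^*)=G(A^*)-\mathbb E\,[G(\hat A)].$$

A *learner of size $T$* is a randomized circuit with $T$ gates that maps $n$ examples and a test input to a label. The budget thus covers training and one prediction. Polynomial-time learners have polynomial size.

A distribution satisfies the *variance condition* with exponent $\alpha$ and constant $B$ when

$$\forall A\in\mathcal F_d\qquad \mathbb E\,[(\ell_A-\ell_{A^*})^2]\le B\,\big(E(A)-E(A^*)\big)^{2-1/\alpha}.\tag{1}$$

Empirical risk minimization then converges at rate $n^{-\alpha}$, up to logarithms (e.g., Boucheron et al., 2005).

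The letter $c$ denotes positive constants whose values may change from line to line. They depend only on $m$ and on the primitives of Section 2.3.

### 2.2 Approximate Optimization Preserves the Rate

Suppose that an algorithm returns $\hat A$ in a family $\mathcal G$ of VC dimension $v$, with $\mathbb E[E_n(\hat A)]\le\mathbb E[E_n(A^*)]+\rho$. The standard uniform convergence bound gives

$$\mathcal E\le\rho+\mathbb E\Big[\sup_{A\in\mathcal G}\big(E(A)-E_n(A)\big)\Big]\le\rho+c\sqrt{v/n}.\tag{2}$$

Any learner with outputs in $\mathcal G$ and excess error at most $\rho$ on all distributions yields such an algorithm. It suffices to feed it examples drawn from the empirical distribution.

Hence, if $\mathcal G$ does not depend on $\rho$ and the learner runs in time polynomial in $1/\rho$, the rate $n^{-1/2}$ is available in polynomial time. A slower rate is only possible if every efficient learner enlarges its family as the accuracy improves.

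### 2.3 The Polynomial-Time Rate

We assume that there are one-way functions secure against circuits of polynomial size. This yields two primitives computable in polynomial time (Håstad et al., 1999; Goldreich et al., 1986; Naor, 1991).

- A *pseudorandom function* $\varphi_w:\{0,1\}^d\to\{0,1\}^2$ with key $w\in\{0,1\}^d$.
- A randomized *commitment* $\mathrm{Com}_\sigma(w)\in\{0,1\}^{3d^2}$ with public string $\sigma\in\{0,1\}^{3d}$. All but a fraction $2^{-d}$ of the strings $\sigma$ are *binding*, which means that no value is a commitment to two different keys.

Their security is described by a function $s(d)\le2^{d/2}$ that grows faster than every polynomial. No circuit of size $s(d)$ has advantage above $1/s(d)$ in either of two tasks. The first is to distinguish an oracle for $\varphi_w$, with $w$ uniform, from a random function. The second is to distinguish commitments to two given keys under a given $\sigma$.

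**Theorem 1.** *Under this assumption, for every integer $m\ge3$, there are families $\mathcal F_d$, $d\ge m$, with the following properties.*

1. *The family $\mathcal F_d$ has VC dimension one. Its members have descriptions of polynomial length and can be evaluated in polynomial time. Empirical risk minimization achieves $\mathcal E\le c\,n^{-1/2}$ for every distribution.*

2. *A deterministic algorithm that trains and predicts in time polynomial in $n$ and $d$ achieves, for every distribution,*
$$\mathcal E\le c\,d\,(d^2+\log n)\;n^{-1/m}.$$

3. *Let $d$ be large enough and let $2\le n\le T\le s(d)/d^{c}$. For every learner of size $T$ that uses $n$ examples, there is a distribution on which*
$$\mathcal E\ge\frac{n^{-1/m}}{256\log_2n}.$$
*This distribution satisfies (1) with $\alpha=1$ and $B=8\log_2 n$. On it, empirical risk minimization achieves $\mathcal E\le8(\log_2n)/n$.*

Part 3 applies whenever $n$ and $T$ are bounded by a polynomial in $d$, however large its degree.

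If the one-way functions are subexponentially secure, we can take $s(d)=2^{d^\delta}$ for some $\delta>0$. Choosing $d\approx(\log_2 n)^{2/\delta}$ then makes parts 2 and 3 match up to powers of $\log n$.

## 3 Asymptotic Analysis

### 3.1 The Family of Classifiers

Let $q=2^j$ with $1\le j\le d/m$. The field $\mathbb F_q$ can be constructed deterministically in polynomial time (Shoup, 1990), and points $z\in\mathbb F_q^m$ can be encoded with $d$ bits. To each key $w\in\{0,1\}^d$ we associate the polynomial

$$p_w(z)=z_m+\sum_{t=1}^{m-1}\sum_{i=1}^dw_i\,z_t^{\,i+t},\tag{3}$$

whose degree is at most $k=d+m-1$. Its zero set $V_w\subset\mathbb F_q^m$ is the graph of a function of $z_1,\dots,z_{m-1}$. It therefore contains exactly a fraction $1/q$ of the space.

An input is a pair $x=(h,z)$. The *header* $h=(j,b,\sigma,\tau)$ consists of the field index $j$, two bits $b$, and strings $\sigma\in\{0,1\}^{3d}$ and $\tau\in\{0,1\}^{3d^2}$. The point $z$ belongs to $\mathbb F_{2^j}^m$. Thus $\log|\mathcal X_d|\le c\,d^2$. Define

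$$A_{h,w}=\{(h,z)\;:\;z\in V_w\ \text{ and }\ \varphi_w(z)=b\}.$$

The family $\mathcal F_d$ consists of the empty set and of the sets $A_{h,w}$ for which $\sigma$ is binding and $\tau$ is a possible value of $\mathrm{Com}_\sigma(w)$.

Each header is compatible with at most one key, so distinct members of $\mathcal F_d$ are disjoint. Disjoint sets cannot shatter two points, and some members are nonempty. Hence the VC dimension is one. Together with (2), this proves part 1 of Theorem 1.

### 3.2 The Lower Bound

#### *3.2.1 The Hard Distributions*

Given $n$, set

$$j=\Big\lceil\frac{\log_2n}m\Big\rceil,\qquad q=2^j,\qquad r=j+2,\qquad\gamma=\frac1{2r}.$$

Since $n\le2^{d/2}$, we have $mj\le d$ for large $d$. We shall use

$$n\le q^m,\qquad q<2n^{1/m},\qquad r\le4\log_2n,\qquad r!\ge2q,\qquad\Big(\frac{1+\gamma}{1-\gamma}\Big)^{r-1}<3.\tag{4}$$

The last inequality holds because the ratio is at most $1+1/(r-1)$.

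Draw $w$, $b$ and $\sigma$ uniformly, draw $\tau=\mathrm{Com}_\sigma(w)$, and set $h=(j,b,\sigma,\tau)$. The distribution $P_{h,w}$ picks $z$ uniformly in $\mathbb F_q^m$, sets $x=(h,z)$, and draws a label with

$$\mathbb E[y\mid x]=\gamma\,\theta(z),\qquad\theta(z)=\begin{cases}+1&\text{if }\varphi_w(z)=b,\\-1&\text{otherwise.}\end{cases}$$

This definition does not involve the hypersurface $V_w$. This is why no assumption on key-dependent inputs will be needed.

We have $G(A_{h,w})=\gamma P_{h,w}(A_{h,w})$. For every fixed $w$, the four values of $b$ partition $V_w$. Averaging over the random choices gives

$$\mathbb E\,[G(A_{h,w})]=\frac\gamma{4q}.\tag{5}$$

#### *3.2.2 The Gain of an Efficient Learner*

Run the learner on $n$ examples and a fresh test pair $(x,y)$. Let $Z=y$ if it predicts $+1$, and $Z=0$ otherwise. Then $\mathbb E[Z]=\mathbb E[G(\hat A)]$.

We modify this experiment twice. We first replace $\tau$ by a commitment to the zero key. We then replace $\varphi_w$ by a random function.

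The experiment can be simulated by a circuit of size at most $Td^c\le s(d)$, whose auxiliary random choices can be fixed by averaging. In the first step the circuit knows $w$ and receives the commitment. In the second step it only needs oracle access to $\varphi_w$. Since $Z$ is the difference of two bits, the two steps change $\mathbb E[Z]$ by at most $4/s(d)$ in total.

In the modified experiment, the signs $\theta(z)$ are independent of one another and of the header, and each equals $+1$ with probability $1/4$. Let $N$ be the number of training inputs equal to the test input $(h,z)$. Given everything that the learner sees, the posterior odds of $\theta(z)=+1$ are at most

$$\frac13\Big(\frac{1+\gamma}{1-\gamma}\Big)^N.$$

When $N<r$, these odds are below one by (4). The conditional expectation of $Z$ is then at most zero, whatever the prediction. Since $N$ is independent of $\theta(z)$,

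$$\mathbb E[Z]\le\gamma\,\mathbb P\big(\theta(z)=+1,\;N\ge r\big)\le\frac\gamma4\binom nr q^{-mr}\le\frac{\gamma}{4\,r!}\le\frac\gamma{8q}.\tag{6}$$

By (5) and (6), the average of $G(A_{h,w})-\mathbb E[G(\hat A)]$ in the original experiment is at least $\gamma/(8q)-4/s(d)$. Strings $\sigma$ that are not binding contribute at most $2\cdot2^{-d}$ to this average. Hence there is a pair $(h,w)$ with $A_{h,w}\in\mathcal F_d$ for which

$$\mathcal E\ge\frac\gamma{8q}-\frac6{s(d)}\ge\frac{n^{-1/m}}{128\log_2n}-\frac6{n\,d^c}\ge\frac{n^{-1/m}}{256\log_2n}$$

when $d$ is large enough.

#### *3.2.3 The Statistical Rate*

Under this distribution, every member of $\mathcal F_d$ other than $A^*=A_{h,w}$ has probability zero. Let $\pi=P_{h,w}(A^*)$. For every $A\neq A^*$, the left side of (1) equals $\pi$ and $E(A)-E(A^*)=\gamma\pi$. So (1) holds with $\alpha=1$ and $B=1/\gamma\le8\log_2n$.

Empirical risk minimization can only miss $A^*$ if $G_n(A^*)\le0$. By the Chernoff bound, this has probability at most

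$$\big(1-\pi+\pi\sqrt{1-\gamma^2}\big)^n\le e^{-n\pi\gamma^2/2}.$$

Its excess error is therefore at most $\gamma\pi\,e^{-n\pi\gamma^2/2}\le1/(\gamma n)$. This completes the proof of part 3.

### 3.3 Decoding a Hypersurface from Arbitrary Points

The upper bound relies on the following unconditional result.

**Theorem 2.** *Fix $m\ge2$. There is a deterministic algorithm that, given a set $S\subset\mathbb F_q^m$ of $N\ge1$ points with $q$ a power of two, runs in time polynomial in $N$, $d$ and $\log q$, and outputs a list containing every key $w$ such that*

$$|S\cap V_w|>(m+2^{m-1})\,k\,N^{1-1/m}.$$

The exponent cannot be improved. When $S=\mathbb F_q^m$, all $2^d$ keys satisfy $|S\cap V_w|=N^{1-1/m}$.

For $m=2$, the method is that of Sudan (1997), which builds on Ar et al. (1998): interpolate a curve through the points and factor it. In higher dimension, the points may lie on unknown subvarieties, and one interpolation does not suffice.

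#### *3.3.1 Algebraic Tools*

A *variety* $Y$ is a closed subset of affine $m$-space over the algebraic closure of $\mathbb F_q$, defined over $\mathbb F_q$. Irreducibility is understood over $\mathbb F_q$, so that the ideal $I(Y)\subset\mathbb F_q[z_1,\dots,z_m]$ of an irreducible variety is prime.

Let $\mathcal P_D(Y)$ be the space of polynomials of degree at most $D$, taken modulo $I(Y)$, and let $H_Y(D)$ be its dimension. We use two published results.

- **Bézout's inequality** (Heintz, 1983), together with Krull's principal ideal theorem. Let $Y$ be irreducible of dimension $e\ge1$, and let $Q\notin I(Y)$ have degree at most $D$. The components of $Y\cap\{Q=0\}$ have dimension $e-1$, and their degrees sum to at most $D\deg Y$. For $e=1$, the intersection has at most $D\deg Y$ points.

- **Decomposition in fixed dimension** (Chistov, 1986). For fixed $m$ and fixed characteristic, the irreducible components of the zero set of a polynomial system over $\mathbb F_q$ can be computed deterministically, in time polynomial in the degrees and the bit size of the input. Each component is returned with its dimension, defining equations, and a generic point.

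The second result is stated for projective varieties. We homogenize the system and discard the components at infinity.

A polynomial belongs to $I(Y)$ exactly when it vanishes at the generic point. Linear algebra therefore gives a basis of the polynomials of degree at most $D$ in $I(Y)$, in time that is also polynomial in $D$. The coordinates of the generic point may be given through a $2^\nu$-th power, which is harmless because $\mathbb F_q$ is perfect.

#### *3.3.2 Interpolation Bases Contain Few Zeros*

Call a set $U$ of $\mathbb F_q$-points of $Y$ a *$D$-basis* when evaluation on $U$ is a bijection from $\mathcal P_D(Y)$ to $\mathbb F_q^U$. Then $|U|=H_Y(D)$.

**Lemma 3.** *Let $Y$ be irreducible, let $U$ be a $D$-basis of $Y$ with $D\ge1$, and let $p\notin I(Y)$ have degree at most $k$. Then $p$ vanishes on at most $(mk/D)\,|U|$ points of $U$.*

*Proof.* We may assume $k\le D$, since the claim is trivial otherwise. Because $I(Y)$ is prime, multiplication by $p$ embeds $\mathcal P_{D-k}(Y)$ into $\mathcal P_D(Y)$. After evaluation on $U$, the image consists of vectors supported where $p\ne0$. Hence $p$ is nonzero on at least $H_Y(D-k)$ points of $U$.

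It remains to compare $H_Y(D-k)$ with $H_Y(D)$. This is a classical growth bound (Macaulay, 1927; see Nie and Wang, 2015, for related uses), and we recall its proof.

Fix a graded monomial order. Then $H_Y(D)$ counts the monomials of degree at most $D$ that are not leading monomials of elements of $I(Y)$. This set of monomials is closed under division. Represent each of them by an exponent vector $(a_0,\dots,a_m)$ with sum $D$, where $a_0$ is the slack.

Let each vector send weight $a_i$ to the vector obtained by lowering $a_i$ by one, for $i=0,\dots,m$. Each vector sends total weight $D$. Each recipient is counted by $H_Y(D-1)$ and receives at most $D+m$. Therefore $D\,H_Y(D)\le(D+m)\,H_Y(D-1)$. Applying this inequality $k$ times gives

$$\frac{H_Y(D-k)}{H_Y(D)}\ge\prod_{l=1}^m\frac{D-k+l}{D+l}\ge1-\frac{mk}D.\qquad\blacksquare$$

#### *3.3.3 A Variety Lies on Few Hypersurfaces*

The exponents in (3) are chosen for the next lemma. Sums of univariate powers with distinct exponents serve a similar purpose in Dvir et al. (2014).

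**Lemma 4.** *If $Y$ is irreducible and has positive dimension, at most $2^{m-2}$ keys satisfy $p_w\in I(Y)$.*

*Proof.* These keys are the solutions of an affine system over $\mathbb F_2$. Assume that there is at least one. On $Y$, the coordinate $z_m$ is then a polynomial in the other coordinates. Since $Y$ has positive dimension, some $z_t$ with $t<m$ is transcendental over $\mathbb F_q$ in the function field of $Y$.

Extend the valuation $-\deg$ of $\mathbb F_q(z_t)$ to a real valuation $\mathrm{val}$ of this function field. Let $J$ be the nonempty set of indices $t<m$ with $\lambda_t=-\mathrm{val}(z_t)>0$.

Let $u\ne0$ be the difference of two solutions, and let $i$ be its largest nonzero position. On $Y$ we have

$$\sum_{t=1}^{m-1}\Big(\sum_{l\le i}u_l\,z_t^{\,l+t}\Big)=0.$$

The inner sum has valuation $-(i+t)\lambda_t$ when $t\in J$, and nonnegative valuation otherwise. In a vanishing sum, the smallest valuation is attained at least twice. Hence the maximum of $(i+t)\lambda_t$ over $t\in J$ is attained at least twice.

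The affine functions $i\mapsto(i+t)\lambda_t$ are pairwise distinct, because their roots $-t$ are distinct. Their upper envelope has at most $m-2$ breakpoints, so $i$ can take at most $m-2$ values.

The dimension of a subspace of $\mathbb F_2^d$ equals the number of distinct largest positions among its nonzero vectors. The solution space therefore has dimension at most $m-2$. $\blacksquare$

#### *3.3.4 The Decoder*

Set $D=\lceil N^{1/m}\rceil$. The decoder visits pairs $(Y,R)$, where $Y$ is an irreducible variety and $R\subset S\cap Y$. It starts with the whole affine space and $R=S$. A visit has four steps.

1. Add to the list all keys $w$ with $p_w\in I(Y)$.
2. If $Y$ is a curve, end the visit.
3. As long as $R$ contains a $D$-basis of $Y$, remove one from $R$.
4. If points remain, find $Q\notin I(Y)$ of degree at most $D$ that vanishes on them. Decompose $Y\cap\{Q=0\}$. Assign each remaining point to one component containing it, and visit each component with its points.

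The polynomial $Q$ exists in step 4. Otherwise evaluation on $R$ would be injective on $\mathcal P_D(Y)$, and $R$ would contain a $D$-basis.

*Proof of Theorem 2.* By Bézout's inequality, the visited varieties of dimension $e$ have total degree at most $D^{m-e}$. Thus there are at most $mD^{m-1}$ visits, and the recursion has depth less than $m$.

Step 1 solves a linear system over $\mathbb F_2$ and lists at most $2^{m-2}$ solutions by Lemma 4. Steps 3 and 4 use linear algebra and one decomposition. Since the depth is constant, the total time is polynomial.

Suppose that $w$ is not listed. Then $p_w\notin I(Y)$ for every visited $Y$. Each point of $S$ ends either in a removed basis or on a visited curve.

The removed bases are disjoint, so by Lemma 3 they contain at most $mkN/D$ points of $V_w$. The curves have total degree at most $D^{m-1}$, so they contain at most $kD^{m-1}$ points of $V_w$. Since $N^{1/m}\le D\le2N^{1/m}$,

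$$|S\cap V_w|\le\frac{mkN}D+kD^{m-1}\le(m+2^{m-1})\,k\,N^{1-1/m}.\qquad\blacksquare$$

### 3.4 The Learning Algorithm

For each input $x$, let $N_x$ be its number of occurrences in the training set, and let $\Sigma_x$ be the sum of the corresponding labels. Set

$$L=\big\lceil\ln(4n\,2^d|\mathcal X_d|)\big\rceil\le c\,(d^2+\log n).$$

The algorithm considers two kinds of candidates.

- **Decoded classifiers.** For every header $h$ in the sample and every $t=1,\dots,n$, run the decoder on $S_{h,t}=\{z:N_{(h,z)}\ge t\}$ if this set is nonempty. Each listed key $w$ gives a candidate $A_{h,w}$ with score $G_n(A_{h,w})-\sqrt{2L/n}$.

- **A memorized classifier.** The set $M=\{x:\Sigma_x>5L\sqrt{N_x}\}$ is a candidate with score $\frac1n\sum_{x\in M}\big(\Sigma_x-5L\sqrt{N_x}\big)$.

The algorithm returns the candidate with the highest score. Computing the scores to accuracy $1/n$ adds at most $2/n$ to the excess error. Training and prediction take polynomial time. The algorithm never needs to check a commitment.

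#### *3.4.1 Scores Are Lower Bounds on Gains*

By Hoeffding's inequality, each pair $(h,w)$ satisfies

$$|G_n(A_{h,w})-G(A_{h,w})|\le\sqrt{2L/n}\tag{7}$$

except with probability $2e^{-L}$.

Now fix an input $x$ of probability $\pi$. By the Bernstein and Chernoff inequalities, except with probability $2e^{-L}$,

$$\Sigma_x-nG(\{x\})\le\sqrt{2n\pi L}+\tfrac43L\qquad\text{and}\qquad N_x\ge n\pi-\sqrt{2n\pi L}.$$

The second inequality implies $\sqrt{n\pi}\le\sqrt{N_x}+\sqrt{2L}$. Hence, whenever $N_x\ge1$,

$$nG(\{x\})\ge\Sigma_x-\sqrt{2LN_x}-\tfrac{10}3L\ge\Sigma_x-5L\sqrt{N_x}.\tag{8}$$

By the choice of $L$, all instances of (7) and (8) hold together with probability at least $1-1/n$. On this event, the gain of every candidate is at least its score.

#### *3.4.2 Some Candidate Has a High Score*

We work on the same event. If $A^*=\emptyset$, the nonnegative score of $M$ suffices. Otherwise write $A^*=A_{h,w}$.

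If the key $w$ is listed for header $h$, then $A^*$ is a candidate. By (7), its score is at least $G(A^*)-2\sqrt{2L/n}$.

If $w$ is not listed, Theorem 2 applies to every nonempty set $S_{h,t}$. Since $|S_{h,t}|\le n/t$, we obtain

$$\big|\{x\in A^*:N_x\ge t\}\big|\le c\,d\,(n/t)^{1-1/m}\qquad\text{for all }t\ge1.$$

Using $\sqrt t-\sqrt{t-1}\le t^{-1/2}$ and $m\ge3$,

$$\sum_{x\in A^*}\sqrt{N_x}\le c\,d\,n^{1-1/m}\sum_{t\ge1}t^{-3/2+1/m}\le c\,d\,n^{1-1/m}.$$

The set $M$ maximizes the sum of $\Sigma_x-5L\sqrt{N_x}$ over all sets of inputs. Its score is therefore at least

$$\frac1n\sum_{x\in A^*}\big(\Sigma_x-5L\sqrt{N_x}\big)\ge G(A^*)-\sqrt{2L/n}-c\,dL\,n^{-1/m}.$$

In every case, the returned classifier has gain at least $G(A^*)-c\,dL\,n^{-1/m}$. The failure event adds at most $1/n$ to the excess error. This proves part 2 and completes the proof of Theorem 1. $\blacksquare$

### 3.5 Consequences for the Tradeoff

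Table 1 compares the new rates with the classical ones.

**Table 1**: Excess error after $n$ examples, ignoring logarithms and factors polynomial in $d$. The bold entries are tight in the sense of Theorem 1. The other entries are upper bounds.

| **Family** | **Distributions** | **Unlimited time** | **Polynomial time** |
|---|---|---|---|
| Any efficiently learnable family | noise-free | $n^{-1}$ | $n^{-1}$ |
| Any family with an efficient approximate empirical risk minimizer | all | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathcal F_d$ | all | $n^{-1/2}$ | $\boldsymbol{n^{-1/m}}$ |
| $\mathcal F_d$ | (1) with $\alpha=1$, $B=8\log_2 n$ | $n^{-1}$ | $\boldsymbol{n^{-1/m}}$ |

Under the assumption of Section 2.3, these results have three consequences.

- *Boosting's improvement of the exponent has no agnostic counterpart.* Suppose that a polynomial-time learner for $\mathcal F_d$ reached excess error $\varepsilon$ with $p(d)\,\varepsilon^{-b}$ examples, for a polynomial $p$ and some $b<m$. Taking $\varepsilon=d^{-K}$ with $K$ large would contradict part 3.

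- *Both budgets can be active at once.* Bottou and Bousquet (2011) distinguish problems limited by data from problems limited by time. Here, $n$ examples contain enough information to reach error $n^{-1/2}$. Yet no polynomial time budget improves on the exponent $1/m$, while additional examples keep reducing the error.

- *Computation alone can force large families of functions.* Although $\mathcal F_d$ has VC dimension one, it cannot be learned efficiently by approximate optimization over any family whose capacity is polynomial in $d$ and independent of the accuracy. The next statement makes this quantitative.

**Corollary 5.** *Under the assumption of Section 2.3, consider a learner for $\mathcal F_d$ that trains and predicts in time polynomial in $d$ and $1/\rho$. Suppose that it has excess error at most $\rho$ on every distribution and returns classifiers in a family $\mathcal G_{d,\rho}$. For every $K$, every large enough $d$, and $d^{-K}\le\rho\le c$, the VC dimension of $\mathcal G_{d,\rho}$ is at least*

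$$\frac{c\,\rho^{-(m-2)}}{\log^m(1/\rho)}.$$

*Proof.* Let $v$ be this VC dimension. Take $n=\lfloor(c'/(\rho\log_2(1/\rho)))^m\rfloor$, with $c'$ small enough that the lower bound of part 3 is at least $2\rho$.

Run the learner on the empirical distribution of $n$ examples. The resulting learner has size polynomial in $d$, so part 3 applies to it. Comparing with (2) gives $2\rho\le\rho+c\sqrt{v/n}$, that is, $v\ge c\,n\rho^2$. $\blacksquare$

## 4 Conclusion

If one-way functions exist, the exponent of an agnostic learning curve depends on the available computation, even for efficiently learnable families of VC dimension one. Every value $1/m$ with integer $m\ge3$ occurs as an optimal polynomial-time exponent. Some complexity assumption is needed: if $\mathrm P=\mathrm{NP}$, one can test whether a string is binding, open commitments, and minimize the empirical risk over $\mathcal F_d$ in polynomial time.

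The result has limits. The family is built for the purpose, and the degree of the polynomial running time grows with $m$. The exponent comes from the dimension of a variety, so our method does not give exponents that are not reciprocals of integers. Finally, the Bayes classifier of the hard distributions is not assumed to belong to the family. Whether the same gap occurs for well-specified problems, or for a family used in practice, remains open.
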